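# HOW MANY DIRECTIONS DOES MOMENTUM NEED? TWO SHARP THRESHOLDS FOR ZO-ADANESTEROV

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-AdaNesterov feeds an average of $m$ random finite differences in $\mathbb R^d$ into Nesterov's method with an adaptive stepsize. Its known guarantees show no gain from momentum. We determine the batch size at which a gain appears. Let $m=\lceil rd\rceil$ and let $\kappa$ be the condition number. On smooth strongly convex objectives, the best dimension-free iteration count is $\tilde\Theta(\sqrt\kappa)$ for $r>1$ and $\tilde\Theta(\kappa)$ for $r<1$. If the Hessian is Lipschitz on the scale of the initial sublevel set, the threshold drops to $r=1/2$, where the count is $\tilde\Theta(\kappa^{2/3})$. Thus, for $1/2<r<1$, the method accelerates on all quadratics but not on all smooth strongly convex functions. The hard objective works like a heat engine: it turns the estimator's own isotropic noise into a persistent oscillation.

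## 1 INTRODUCTION

Nesterov momentum reduces the iteration count of gradient descent from order $\kappa$ to order $\sqrt\kappa$. When gradients are replaced by random finite differences, momentum also accumulates the estimation error. ZO-AdaNesterov (Anonymous, 2027) combines such an estimator with momentum and a delayed AdaGrad stepsize. For exact function values, its analysis takes $m=d$ directions and obtains the rates of zeroth-order gradient descent. This leaves open whether the momentum helps, and whether the choice $m=d$ has any significance.

The estimator has relative variance $(d-1)/m$, and two known results suggest different answers. Relative variance below $1$ suffices for acceleration (Gupta et al., 2024), which points to $m\approx d$. A scalar model changes its stability behavior at relative variance $2$ (Wu, 2026), which points to $m\approx d/2$. Neither settles the matter, because the objective need not be quadratic and the noise cannot be chosen by an adversary. We therefore study the following **question**:

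*How many random directions per step does ZO-AdaNesterov need before its momentum accelerates?*

### 1.1 Summary of Our Contributions

Both candidates are sharp, for different function classes (Table 1).

1. **The threshold for smooth objectives is $d$.** For every $r<1$, no tuning with initial stepsize at most the inverse smoothness constant improves the dimension-free order $\kappa$.
2. **A Lipschitz Hessian halves the threshold.** We prove global acceleration on nonquadratic objectives for every relative variance below $2$.
3. **The second transition is determined up to logarithms.** The iteration count has exponents $1$, $2/3$ and $1/2$ below, at and above $r=1/2$.

| Objectives | $r<\frac12$ | $r=\frac12$ | $\frac12<r<1$ | $r=1$ | $r>1$ |
|---|---|---|---|---|---|
| Smooth ($\mathcal C_1$) | $\kappa$ | $\kappa$ | $\kappa$ | between $\kappa^{1/2}$ and $\kappa^{2/3}$ | $\kappa^{1/2}$ |
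| Lipschitz Hessian ($\mathcal C_2$) | $\kappa$ | $\kappa^{2/3}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

Table 1: Optimal dimension-free iteration counts for $m=\lceil rd\rceil$, up to a factor $O(\log\kappa)$.

### 1.2 Related work

**Nesterov Momentum with Relative Noise.** The closest positive result is that of Gupta et al. (2024), for constant stepsizes and relative variance below $1$. Liu & Belkin (2020) show that large noise can destroy acceleration on quadratics. Wu (2026, Corollary 10.10) finds three mean-square stability regimes in a scalar model. The same regimes underlie our Theorem 3.3, which adds adaptive stepsizes and holds in probability. Wang et al. (2026) compute Nesterov's critical stepsize for power-law spectra. Our main results, Theorems 3.1 and 3.2, concern nonlinear dynamics.

**Zeroth-Order Optimization.** Song et al. (2026) characterize the linear mean-square stability of several zeroth-order methods. Nesterov & Spokoiny (2017) accelerate with one direction per step by using a different recursion. Our lower bounds therefore concern the standard momentum update and not the oracle.

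**Proof Techniques.** Viewing the look-ahead step as Hessian damping follows Shi et al. (2022). Marumo & Takeda (2024) use trapezoidal estimates to exploit a Lipschitz Hessian. Goujaud et al. (2023) interpolate a prescribed trajectory to disprove acceleration of deterministic heavy ball. Deterministic high-dimensional limits of momentum appear in Lee et al. (2022). The oscillator invariant in Appendix C is the Ermakov–Lewis invariant (Lewis, 1967).

## 2 SETUP AND ALGORITHMS

### 2.1 Setup

We minimize $f:\mathbb R^d\to\mathbb R$ from exact function values, starting at $w_1$. Its minimizer is $x^*$ and its minimum is $f^*$. We normalize the smoothness constant and the initial gap.

**Assumption 1.** $f$ is $1$-smooth and $\lambda$-strongly convex with $\lambda=1/\kappa$, and $f(w_1)-f^*\le1$.

**Assumption 2.** $\nabla^2f$ is $\rho$-Lipschitz.

The class $\mathcal C_1$ consists of the instances satisfying Assumption 1. The class $\mathcal C_2$ consists of those that also satisfy Assumption 2 with $\rho=\kappa^{-1/2}$. The initial sublevel set can have diameter of order $\sqrt\kappa$, so this bound allows a change of order one in the Hessian across it. Our upper bound covers arbitrary $\rho$.

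### 2.2 Algorithms

Let $u_{i,n}$ be independent uniform unit vectors, let $\mu_n=\mu_1/n$, and set

$$g_n=\frac d{m\mu_n}\sum_{i=1}^m\big(f(x_n+\mu_nu_{i,n})-f(x_n)\big)u_{i,n},\qquad S_n=b+\sum_{j\le n}\|g_j\|^2 .$$

Starting from $x_1=w_1=w_0$, ZO-AdaNesterov iterates

$$w_{n+1}=x_n-\eta_ng_n,\qquad x_{n+1}=w_{n+1}+\theta(w_{n+1}-w_n),\qquad \eta_n=a/S_{n-1}^{\,p},\tag{1}$$

where $a,b>0$, $\theta\in(0,1)$ and $p\in[1/2,1]$. We write

$$h=a/b^p,\qquad q=1-\theta,\qquad G_n=\nabla f(x_n),\qquad v_n=x_n-w_n.$$

Then

$$v_{n+1}=\theta(v_n-\eta_ng_n),\qquad x_{n+1}=x_n-\eta_ng_n+v_{n+1}.\tag{2}$$

**Complexity Statement.** Fix $r>0$ and $m=\lceil rd\rceil$. A tuning $(T,a,b,p,\theta)$ with $h\le1$ is *successful* on a class if, for every sufficiently large $d$, some $\mu_1\in(0,1/d]$ gives

$$\mathbb P\big(f(w_T)-f^*\le\kappa^{-12}\big)\ge\tfrac12$$

on all $d$-dimensional instances of the class. Let $N_i(r,\kappa)$ be the least $T$ among tunings successful on $\mathcal C_i$.

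As in Anonymous (2027), the tuning is independent of $d$. The range $h\le1$ contains the stepsizes allowed in that paper's complexity theorems. Replacing $12$ by a larger exponent affects only constants.

## 3 MAIN RESULTS

**Technical Statement.** We first describe the proofs informally.

- **A quadrature weight sets the threshold.** Write $f(x_{n+1})-f(x_n)=\langle G_n+\beta(G_{n+1}-G_n),x_{n+1}-x_n\rangle$. For relative variance $\omega$ and $\theta$ near $1$, a suitable energy changes by about $(\omega/2+\beta-3/2)h\|G_n\|^2$ per step. Convexity gives $\beta\le1$ and hence the condition $\omega<1$. A Lipschitz Hessian gives $\beta=1/2$ up to a cubic error, and hence $\omega<2$.
- **Noise and curvature act in different coordinates.** To force $\beta\approx1$, curvature must be placed precisely relative to the iterates, although $f$ is fixed before the directions are drawn. In high dimension, a fixed set of coordinates moves predictably but receives no noise. The other coordinates receive the noise but move randomly.
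- **A heat engine connects them.** We put the noisy coordinates in a well whose stiffness depends on the predictable ones. The gradient, and with it the noise, peaks during a brief compression of the well. The following expansion passes almost all of the injected energy to the predictable coordinates.

### 3.1 Acceleration Above the Thresholds

The following theorem holds in every dimension. It is proved in Appendix B.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 1 hold, let $\omega\ge(d-1)/m$, and let $\delta\in(0,1]$. Take $\omega_c=1$. Alternatively, take $\omega_c=2$ if Assumption 2 holds and $h\rho\sqrt\kappa\le c$. Suppose that*

$$(1+\omega)h\le\tfrac1{100},\qquad(\omega-\omega_c)h+9(1+\omega)h^2\le\tfrac q4,\qquad h\le\kappa q^2.\tag{3}$$

*Set $L=\kappa q/h$ and $T=\lceil CL\log(2L/\delta)\rceil$. If $b\ge C(1+\omega)T^3$ and $\mu_1\le c\sqrt\delta/(dT)$, then*

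$$\mathbb P\big(f(w_T)-f^*\le\delta\big)\ge\tfrac34 .$$

For $r>1/2$ and arbitrary $\rho$, take $h=c_r/(1+\rho\sqrt\kappa)$ with a small constant $c_r$, and $q=\sqrt{h/\kappa}$. This gives $\tilde O\big(\sqrt{\kappa(1+\rho\sqrt\kappa)}\big)$ iterations.

### 3.2 No Acceleration Below the Thresholds

The main lower bound is proved in Appendix C.

**Theorem 3.2.** *For every $r<1$ there is $c_r>0$ such that $N_1(r,\kappa)\ge c_r\kappa$ for all sufficiently large $\kappa$.*

The next two statements are proved in Appendix D.

**Theorem 3.3.** *For all sufficiently large $\kappa$, we have $N_2(r,\kappa)\ge c_r\kappa$ if $r<1/2$, and $N_2(1/2,\kappa)\ge c\kappa^{2/3}$. Quadratic instances suffice.*

**Corollary 3.4.** *For every fixed $r>0$, the counts $N_1(r,\kappa)$ and $N_2(r,\kappa)$ have the orders listed in Table 1.*

**Remark 3.5.** In each lower bound, the failure probability tends to one as $d\to\infty$. The obstruction is therefore not a rare event that inflates a second moment.

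## 4 CONCLUSION

The batch size $m=d$ used for ZO-AdaNesterov lies exactly at the acceleration threshold for smooth strongly convex objectives. A quadratic model underestimates this threshold by a factor of two, and its prediction becomes correct under a Lipschitz Hessian. We have not determined the exponent for $\mathcal C_1$ at the single ratio $r=1$. Tunings with $h>1$, and guarantees whose constants grow with $d$, are not covered by our lower bounds.

## APPENDIX

Auxiliary symbols are local to each section.

## A AUXILIARY LEMMAS

**Lemma A.1** (Taylor et al., 2017). *Finitely many triples $(z_i,\Gamma_i,F_i)$ are the points, gradients and values of an $M$-smooth convex function if and only if, for all $i,j$,*

$$F_j-F_i-\langle\Gamma_i,z_j-z_i\rangle\ge\|\Gamma_j-\Gamma_i\|^2/(2M).$$

**Lemma A.2.** *Let $f$ be $1$-smooth, $G=\nabla f(x)$, and $\hat g=\frac dm\sum_i\langle G,u_i\rangle u_i$. Then*

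$$\mathbb E\hat g=G,\qquad \operatorname{Cov}\hat g=\frac{d\|G\|^2I+(d-2)GG^\top}{m(d+2)},\qquad\mathbb E\|\hat g-G\|^2=\frac{d-1}m\|G\|^2.$$

*The estimator $g$ with radius $\mu$ satisfies $\|g-\hat g\|\le d\mu/2$ and $\mathbb E\|g-\hat g\|^2\le\mu^2+d^2\mu^2/(4m)$.*

*Proof.* The identities follow from $\mathbb Euu^\top=I/d$ and

$$\mathbb E\langle G,u\rangle^2uu^\top=\frac{\|G\|^2I+2GG^\top}{d(d+2)}.$$

By smoothness, $g-\hat g$ is an average of $m$ independent vectors of norm at most $d\mu/2$. The mean of $g$ is the average of $\nabla f$ over the ball of radius $\mu$ about $x$ (Flaxman et al., 2005). Hence $\|\mathbb E(g-\hat g)\|\le\mu$. □

A *block instance* has the form

$$f(x',x'',y)=F(\|x'\|,y)+\tfrac{\lambda''}2\|x''\|^2\quad\text{on }\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^N.$$

Here $F$ is convex, $1$-smooth and even in its first argument, and $0<\lambda''\le1$. The data $F,N,\lambda''$, the initial $y$ and the initial block norms do not depend on $d$. We require $d_i/m\to\omega_i$, where $\omega_1+\omega_2=1/r$. Blocks may be empty.

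The *limit model* runs (1) with each nonempty $\mathbb R^{d_i}$ replaced by $\ell^2$, and with

$$g_n=G_n+\zeta_n'+\zeta_n'',\qquad\|\zeta_n'\|^2=\omega_1\|G_n\|^2,\qquad\|\zeta_n''\|^2=\omega_2\|G_n\|^2.$$

Each noise vector lies in its own block and is orthogonal to all earlier vectors.

**Lemma A.3.** *Fix a block instance and a tuning, and let $\mu_1\le1/d$. As $d\to\infty$, $f(w_T)$ converges in probability to its value in the limit model.*

*Proof.* Put $\zeta=\hat g-G$, and let $\Pi_i$ project onto block $i$. For any fixed vector $z$, Lemma A.2 gives

$$\mathbb E\langle\zeta,z\rangle^2\le2\|G\|^2\|z\|^2/m,\qquad\mathbb E\|\Pi_i\zeta\|^2=(\omega_i+o(1))\|G\|^2.$$

A summand $Z=d\langle G,u\rangle u-G$ has $\mathbb E\|Z\|^4=O(d^2\|G\|^4)$, so

$$\operatorname{Var}\|\Pi_i\zeta\|^2\le m^{-3}\mathbb E\|Z\|^4+2m^{-2}\|\operatorname{Cov}Z\|_F^2=O(\|G\|^4/d).$$

Also $\mathbb E\|g-\hat g\|^2\to0$.

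Let the state consist of $S_{n-1}$, the $y$-components of $(x_n,v_n)$, and the Gram matrices of their components in each block. The first block of $G_n$ is $kx_n'$, where $k\in[0,1]$ is continuous in the state wherever $x_n'\ne0$. Every occurrence of $k$ in the state update is multiplied by a quantity that vanishes with $x_n'$. Thus the model's update is continuous.

By the estimates above, the true update differs from it by a term tending to zero in probability, uniformly over bounded states. Induct on $n\le T$, and note that $f(w_T)$ is continuous in the state. □

**Lemma A.4.** *A tuning successful on the quadratics in $\mathcal C_1$, with $\kappa\ge2$, satisfies*

$$hT^2>\kappa/4,\qquad q<4hT/\kappa.$$

*If also $T\le\kappa/8$, then $h\ge1/\kappa$ and $b\ge\kappa^{-2}$.*

*Proof.* Take $f=\frac12y_1^2+\frac\lambda2(y_2^2+\|x''\|^2)$, starting from $y=(1,\sqrt\kappa)$ and $x''=0$. In the limit model, $y_2$ receives no noise. Up to time $T$, the gradient at step $j$ displaces it by at most $\eta_j\lambda|y_{2,j}|\min\{T,1/q\}$.

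Suppose $\lambda\min\{T,1/q\}\sum_{j\le T}\eta_j\le1/4$. By induction, $y_2$ stays within $\sqrt\kappa/2$ of its initial value, so $f(w_T)\ge1/8$. By Lemma A.3, success therefore requires

$$\min\{T,1/q\}\sum_{j\le T}\eta_j>\kappa/4.$$

Since $\eta_j\le h$, this proves the claims about $h$ and $q$.

If $b<\kappa^{-2}$, then $\|g_1\|\ge1$ gives $\eta_j\le1/\kappa$ for $j\ge2$. For $T\le\kappa/8$, the left side above is then at most $2T\le\kappa/4$, a contradiction. □

## B PROOF OF THEOREM 3.1

If $\omega_c=1$, put $\beta=1$ and read $\rho$ as zero below. Otherwise put $\beta=(1+h)/2$. For a state $(x,v)$ with $G=\nabla f(x)$, define

$$P=f(x)-f^*-\beta\langle G,v\rangle+\tfrac{\beta h}2\|G\|^2,\qquad Z=q(x-x^*)+\theta v,$$

$$W=4hP+\|v\|^2+\|Z\|^2.$$

Since $\|G\|^2\le2(f(x)-f^*)$ and $h\le1/100$,

$$\tfrac15W\le h(f(x)-f^*)+\|v\|^2+\|Z\|^2\le2W.\tag{4}$$

**Step 1: the potential under an ideal step.** Let $(x_+,v_+)$ be given by (2) with $h\hat g$ in place of $\eta_ng_n$. Write $\Delta x=x_+-x$ and $\Delta G=\nabla f(x_+)-G$. We claim that

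$$f(x_+)-f(x)\le\langle G+\beta\Delta G,\Delta x\rangle-\tfrac h2\|\Delta G\|^2+R,\qquad R=\tfrac94\big(\rho\|v\|^3+h^2\|\hat g\|^2\big).\tag{5}$$

For $\beta=1$ this follows from Lemma A.1. In the other case, the trapezoidal error satisfies

$$f(x_+)-f(x)-\langle G+\tfrac12\Delta G,\Delta x\rangle\le\min\{\rho\|\Delta x\|^3/12,\ \|\Delta x\|^2/4\}.$$

The first bound is the usual trapezoidal estimate. The second holds because the error is half the difference of two Bregman divergences, each in $[0,\|\Delta x\|^2/2]$. Now use $\|\Delta x\|\le3\max\{\|v\|,h\|\hat g\|\}$ and $\langle\Delta G,\Delta x\rangle\ge\|\Delta G\|^2$ to obtain (5).

Substituting $\Delta x=v_+-h\hat g$ in (5) gives

$$P_+-P\le\beta\langle G,v\rangle+(1-\beta)\langle G,v_+\rangle-h\langle G,\hat g\rangle-\beta h\langle\Delta G,\hat g-G\rangle+R.$$

In the expectation of the fourth term, we may replace $\Delta G$ by $\nabla f(x_+)-\nabla f(\mathbb Ex_+)$. This vector has norm at most $2h\|\hat g-G\|$. Hence

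$$\mathbb EP_+-P\le\big(1-(1-\beta)q\big)\langle G,v\rangle-h\big(1+(1-\beta)\theta-2h\omega\big)\|G\|^2+\mathbb ER.$$

**Step 2: contraction.** We have $Z_+=Z-h\hat g$, $v_+=\theta(v-h\hat g)$ and $\mathbb E\|\hat g\|^2\le(1+\omega)\|G\|^2$. Expand both squares and add $4h$ times the last display. The coefficient of $h\langle G,v\rangle$ is $6q-2q^2-4(1-\beta)q\in[0,6q]$. We obtain

$$\begin{aligned}\mathbb EW_+-W\le{}&-2qh\langle G,x-x^*\rangle-q\|v\|^2+6qh\|G\|\|v\|+9h\rho\|v\|^3\\&+h^2\big[2(\omega-\omega_c)+17(1+\omega)h+2q\big]\|G\|^2.\end{aligned}$$

Use $6qh\|G\|\|v\|\le q\|v\|^2/4+36qh^2\|G\|^2$, condition (3), and $\|G\|^2\le\langle G,x-x^*\rangle$. Whenever $36h\rho\|v\|\le q$, they yield

$$\mathbb EW_+-W\le-qh\langle G,x-x^*\rangle-\tfrac q2\|v\|^2.$$

Strong convexity, (4) and $h\le\kappa q^2$ give $W\le15\kappa q^2\langle G,x-x^*\rangle+15\|v\|^2$. Therefore

$$\mathbb EW_+\le(1-\nu)W,\qquad\nu=1/(30L).\tag{6}$$

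**Step 3: the actual update.** By (4), the local Lipschitz constant of $W$ in $(x,v)$ is $O(h\|G\|+\|v\|+\|Z\|)=O(\sqrt W)$. Thus $\sqrt W$ is Lipschitz with an absolute constant. Moreover,

$$\|\eta_ng_n-h\hat g_n\|\le(h-\eta_n)\|\hat g_n\|+hd\mu_1/2,\qquad h^2\mathbb E_n\|\hat g_n\|^2=O(W_n),$$

where $\mathbb E_n$ conditions on the first $n-1$ iterations.

Let $c_1$ be a small absolute constant. Let $n_*$ be the first $n$ with $36h\rho\|v_n\|>q$ or $S_{n-1}>(1+c_1\nu)b$. For $n<n_*$ we have $1-\eta_n/h\le c_1\nu$. Minkowski's inequality and (6) give

$$(\mathbb E_nW_{n+1})^{1/2}\le(1-\nu/4)\sqrt{W_n}+O(hd\mu_1).$$

By convexity of the square,

$$\mathbb E_nW_{n+1}\le(1-\nu/4)W_n+\xi,\qquad\xi=O(h^2d^2\mu_1^2/\nu).$$

For small $c$, the bound on $\mu_1$ ensures $T\xi\le h\delta/100$.

**Step 4: failure probabilities.** By (4), $W_1\le15\kappa q^2$. Hence $\mathbb EW_{n\wedge n_*}\le16\kappa q^2$ for $n\le T$. We apply Markov's inequality three times.

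First, the velocity condition stops the process by time $T$ with probability $O(h^2\rho^2\kappa)$.

Second, $\mathbb E\sum_{n<T\wedge n_*}\|g_n\|^2=O((1+\omega)TL)$. So the accumulator condition stops it with probability $O((1+\omega)TL^2/b)$.

Third, $f(w_T)-f^*\le2(f(x_T)-f^*)+\|v_T\|^2\le4W_T/h$. So

$$\mathbb P\big(f(w_T)-f^*>\delta,\ n_*>T\big)\le60Le^{-\nu(T-1)/4}/\delta+1/25.$$

For suitable $c$ and $C$, each of the three probabilities is at most $1/12$. □

## C PROOF OF THEOREM 3.2

Put $\omega=1/r>1$, $\omega_1=\min\{\omega,3/2\}=1+8\varepsilon$, and $\omega_2=\omega-\omega_1$.

We choose a function $\phi$, a small $\alpha$, a large $K$ and a small $\iota$, in this order and depending only on $\omega$. The constants $c$ and those in $O(\cdot)$ may depend on $\omega,\phi,\alpha$. Those in $O_K(\cdot)$ may also depend on $K$. None depends on $\iota$, $\kappa$ or the tuning.

Suppose that a successful tuning has $T\le\iota^3\kappa/4$, with $\kappa$ large. We construct a block instance on which its limit model fails.

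**Step 1: scaling.** The instance will be $f(z)=\iota^2\kappa^{-4}\tilde f(\kappa^2z)$, where

$$\tilde f=F(\|x'\|,y)+\tfrac{\tilde\lambda}2\|x''\|^2,\qquad\tilde\lambda=\lambda/\iota^2.$$

From now on, iterates, gradients and stepsizes refer to the rescaled model for $\tilde f$. With $\tau=\iota\sqrt h$, its stepsizes are

$$\eta_n=\tau^2\Big(1+\iota^4\kappa^{-4}b^{-1}\sum_{j<n}\|g_j\|^2\Big)^{-p}.$$

Lemma A.4 gives

$$\iota^2/\kappa\le\tau^2\le\iota^2,\qquad q\le\iota\tau^2,\qquad b\ge\kappa^{-2},\qquad\tilde\lambda\tau^2T\le\iota^3.\tag{7}$$

**Step 2: a reference curve and a stiffness profile.** Let $\phi_0^2=\varepsilon/500$. Choose a smooth $\pi$-periodic function $\phi$ with values in $[\phi_0,1]$. On $[0,\pi]$, let it equal $\phi_0$ for $|t-\pi/2|\le\phi_0^6/8$, and equal $1$ for $|t-\pi/2|\ge\phi_0^6/4$. Then $\int_0^\pi\phi^{-6}\le4$, and $\phi=1$ within distance $1$ of $\pi\mathbb Z$.

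In the Hilbert space $\mathbb R\oplus L^2[1,2]$, define

$$\gamma(t)=\Big(\sqrt{\cos^2t+\alpha^2\sin^2t},\ (\cos\Omega t)_{\Omega\in[1,2]}\Big),$$

$$\Phi(y)=\frac{y_1^2}2+\frac{\alpha^2}{2y_1^2}+\frac12\int_1^2\Omega^2y_2(\Omega)^2\,d\Omega.$$

The function $\Phi$ is $1$-strongly convex on $\{y_1>0\}$, and differentiation gives $\ddot\gamma=-\nabla\Phi(\gamma)$. Write $H(t)=\nabla^2\Phi(\gamma(t))$. The curve $\gamma$ is even, and each of its derivatives is bounded. For $t,s\ge0$ and $\ell>0$,

$$\|\dot\gamma(t)\|\asymp\min\{1,t\},\qquad\|\ddot\gamma(t)\|\ge c,\qquad\inf_{|t-s|\ge\ell}\|\gamma(t)-\gamma(s)\|>0.\tag{8}$$

The lower bounds come from the second component. For the last one, write

$$|\cos\Omega t-\cos\Omega s|=2\big|\sin\tfrac{\Omega(t+s)}2\,\sin\tfrac{\Omega(t-s)}2\big|.$$

Each factor is bounded below, in terms of $\ell$, outside a set of $\Omega$ of measure $1/3$. Since $\ddot\gamma(0)\ne0$, the unit tangent $e=\dot\gamma/\|\dot\gamma\|$ is uniformly continuous on $(0,\infty)$.

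Let $P=\int_0^\pi\ddot\gamma_1^2$, where $\ddot\gamma_1=\alpha^2/\gamma_1^3-\gamma_1$. For $|t-\pi/2|\le\alpha$ we have $\ddot\gamma_1\ge1/(3\alpha)-1$. Hence $P\to\infty$ as $\alpha\to0$, while $\ddot\gamma_1$ stays bounded where $\phi\ne\phi_0$. Fix $\alpha$ so small that $\varepsilon P\ge250$ and, on every interval $[j\pi,(j+1)\pi]$,

$$\int\phi^2\|\ddot\gamma\|^2\le J:=2\phi_0^2P.\tag{9}$$

On every such interval we also have

$$\int\|\ddot\gamma\|^2\in[P,P+16\pi],\qquad\int\langle\dot\gamma,H\dot\gamma\rangle\in[P,P+16\pi].\tag{10}$$

Indeed, the first component contributes $P$ to both integrals, by integration by parts. The second contributes at most $16\pi$.

Finally, define

$$k(t)=K\phi^{-4}-\ddot\phi/\phi,\qquad D(t)=\dot k\,\dot\gamma/\|\dot\gamma\|^2.$$

For large $K$ we have $k\ge K/2$. The functions $k,D$ and their first two derivatives are $O(K)$. Also $D=0$ within distance $1$ of $\pi\mathbb Z$.

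**Step 3: the prescribed trajectory.** We specify the gradients first and construct $F$ afterwards. Put $t_n=(n+\frac12)\tau$, $k_n=k(t_n)$ and $D_n=D(t_n)$. For the $y$-components set

$$w_n^y=\gamma(t_n-\tau),\qquad y_n=w_n^y+\theta(w_n^y-w_{n-1}^y),\qquad G_n^y=(y_n-w_{n+1}^y)/\eta_n.$$

Evenness gives $w_0^y=w_1^y$, as (1) requires. Start both blocks at zero, and let them follow the limit model with gradients $k_nx_n'$ and $\tilde\lambda x_n''$. Since $\eta_n$ depends only on earlier gradients, this defines the trajectory recursively. Write

$$R_n=\|x_n'\|,\qquad X_n=x_n'-v_n'/2,\qquad V_n=v_n'/\tau.$$

Evaluating $k,\phi,\dot\phi$ at time $n\tau$, define

$$E_n=\tfrac12\big(\|V_n\|^2+k\|X_n\|^2\big),\qquad I_n=\tfrac12\big(K\|X_n\|^2/\phi^2+\|\phi V_n-\dot\phi X_n\|^2\big).$$

We prove by induction that, for $n\le T$,

$$I_n\le1,\qquad\|\tilde\lambda x_n''\|\le1,\qquad\eta_n\ge\tau^2/2.\tag{11}$$

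Assume this at all earlier indices $j$. Then $\|g_j\|=O_K(1)$, and (7) gives $0\le\tau^2/\eta_n-1\le\iota\tau^2$.

For the second block, consider $\eta_n\tilde\lambda\|w_n''\|^2+\|w_n''-w_{n-1}''\|^2$. A noiseless step does not increase this quantity, because $\eta_n$ is nonincreasing and

$$s\|(1-s)x\|^2+\|(1-s)x-w\|^2\le s\|w\|^2+\|x-w\|^2\qquad(0\le s\le1).$$

The orthogonal noise adds $O_K(\tau^4)$ per step. Hence $\|\tilde\lambda x_n''\|^2=O_K(\tilde\lambda\tau^2T)=O_K(\iota^3)$. The bound on $I_n$ follows in Step 4.

Let $\Delta$ denote the forward difference. Taylor expansion and (7) give

$$\begin{aligned}y_n&=\gamma(t_n)+O(\tau^2),&G_n^y&=\nabla\Phi(y_n)-\tau H(t_n)\dot\gamma(t_n)+O(\iota\tau),\\ \Delta y_n&=\tau\dot\gamma((n+1)\tau)+O(\tau^3),&\Delta G_n^y&=\tau H(n\tau)\dot\gamma(n\tau)+O(\iota\tau^2).\end{aligned}\tag{12}$$

**Step 4: the stiff block dissipates little energy.** By (2), up to errors $O_K(\iota\tau^2)$,

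$$X_{n+1}=X_n+\tau V_n-\tfrac32\tau^2(k_nX_n+\zeta_n'),$$

$$V_{n+1}=V_n-\tau k_nX_n-\tfrac12\tau^2k_nV_n-\tau\zeta_n'.$$

To the same accuracy, this is the flow of $\ddot X=-kX$ over $[n\tau,(n+1)\tau]$, plus the displacement $-\tau^2k_nX_n$ in $X$, plus the noise. The noise is orthogonal to $X_n$ and $V_n$, and

$$\|\zeta_n'\|^2=\omega_1\big(\|\ddot\gamma(t_n)\|^2+k_n^2R_n^2\big)+O_K(\iota).$$

Along the flow, $\dot E=\dot k\|X\|^2/2$. Also $\dot I=0$, because

$$\tfrac d{dt}(X/\phi)=(\phi V-\dot\phi X)/\phi^2,\qquad\tfrac d{dt}(\phi V-\dot\phi X)=-KX/\phi^3.$$

For the displacement, use $K/\phi^2=\phi^2k+\phi\ddot\phi$ to get

$$k\langle\nabla_XI,X\rangle=\phi^2k^2\|X\|^2+O(\sqrt K\,I).$$

At the midpoint $t_n$, the position of the flow is $x_n'+O_K(\tau^2)$. Consequently,

$$\begin{aligned}\Delta E_n&=\tfrac\tau2\dot k(t_n)R_n^2+\tau^2\Theta_n+O_K(\iota\tau^2),\\ \Delta I_n&=\tau^2\phi(t_n)^2\Theta_n+O(\tau^2\sqrt K\,I_n)+O_K(\iota\tau^2),\end{aligned}\tag{13}$$

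where

$$\Theta_n=\tfrac{\omega_1}2\|\ddot\gamma(t_n)\|^2-\big(1-\tfrac{\omega_1}2\big)k_n^2R_n^2.$$

Call $\{n\ge1:j\pi\le t_n<(j+1)\pi\}$ a *period*. Within a period, $I_n$ differs from its initial value $I$ by $O_K(\tau)$. During the first unit of time in the period, $\phi=1$ and $k=K$. There

$$\Delta\langle X_n,V_n\rangle=2\tau(I-KR_n^2)+O_K(\tau^2),\qquad|\langle X_n,V_n\rangle|\le I_n/\sqrt K.$$

Summing over this unit of time gives $\sum\tau k_n^2R_n^2\ge KI/2-O_K(\iota)$.

Now $1-\omega_1/2\ge1/4$ and $J\ge1$. By (9) and (13), the change in $I_n$ over a full period is at most

$$\tau\big[J-KI/8+O(\sqrt K\,I)+O_K(\iota)\big]\le\tau\,[2J-KI/10].$$

Since $I_1=0$, we get $I_n\le20J/K+O_K(\tau)\le21J/K$. This closes the induction (11). It also gives

$$R_n=O(K^{-1}),\qquad\|V_n\|=O(K^{-1/2}),\qquad E_n=O(K^{-1}),\tag{14}$$

and $k_n^2R_n^2\le50J\phi(t_n)^{-6}$. Hence, over any period,

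$$\sum\tau k_n^2R_n^2\le250J=\varepsilon P.\tag{15}$$

**Step 5: function values.** Put $Y_n=G_n^y-D_nR_n^2/2$. By (14), $\Delta(D_nR_n^2)=O(\tau K^{-1/2})$. This difference vanishes when $t_{n+1}\le1$. Define

$$U_1=\Phi(y_1),\qquad U_{n+1}=U_n+\langle Y_n+\beta_n\Delta Y_n,\Delta y_n\rangle,$$

where $\beta_n\in\{1/2,1-\varepsilon\}$ is constant on each period. The choice of $\beta_n$ does not affect the trajectory. We use it to control $\Psi_n=U_n-\Phi(y_n)+E_n$.

The trapezoidal rule for $\Phi$ and (12) give

$$\begin{aligned}\Delta\big(U_n-\Phi(y_n)\big)={}&(\beta_n-\tfrac32)\tau^2\langle\dot\gamma,H\dot\gamma\rangle(t_n)-\tfrac14\langle D_nR_n^2+D_{n+1}R_{n+1}^2,\Delta y_n\rangle\\&+O(\tau^2K^{-1/2})+O_K(\iota\tau^2).\end{aligned}$$

Sum over a period and collect the terms containing each $R_n^2$. By (12),

$$\langle D_n,\Delta y_n+\Delta y_{n-1}\rangle=2\tau\dot k(t_n)+O_K(\tau^3).$$

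These terms therefore cancel the terms $\frac\tau2\dot kR_n^2$ in (13). Boundary terms vanish for a full period and are $O_K(\tau)$ for part of one.

Thus $\Psi_n$ varies by $O_K(\tau)$ within a period. Its change over a full period equals

$$\tau\Big[(\beta-\tfrac32)\int\langle\dot\gamma,H\dot\gamma\rangle+\tfrac{\omega_1}2\int\|\ddot\gamma\|^2-(1-\tfrac{\omega_1}2)\sum\tau k_n^2R_n^2+O(K^{-1/2})+O_K(\iota)\Big].$$

Apply (10) and (15). For $\beta=1-\varepsilon$, the bracket is at least $2\varepsilon P-16\pi-1>0$. For $\beta=1/2$, it is at most $-P/4+12\pi+1<0$.

Choose $\beta=1-\varepsilon$ when $\Psi\le0$ at the start of a period, and $\beta=1/2$ otherwise. Since $\Psi_1=0$, this keeps $\Psi_n=O_K(\tau)$ for all $n\le T$. With (12) and (14),

$$U_n=\Phi(y_n)+O(K^{-1}),\qquad Y_n=\nabla\Phi(y_n)+O(K^{-1}).\tag{16}$$

**Step 6: convexity in $y$.** We claim that, for all $j,n\le T$,

$$B_{jn}:=U_j-U_n-\langle Y_n,y_j-y_n\rangle\ge c\big(\|y_j-y_n\|^2+\|Y_j-Y_n\|^2\big).\tag{17}$$

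Let $\nu_n=\tau\min\{1,t_n\}$. By (8) and (12), the vectors $\Delta y_n/\nu_n$ and $\Delta Y_n/\nu_n$ lie within $O(K^{-1/2}+\iota)$ of positive multiples of $e((n+1)\tau)$ and $H(n\tau)e(n\tau)$, respectively. The multiples are bounded above and below.

Both $e$ and $H$ are uniformly continuous, and $\langle e,He\rangle\ge1$. So there is $\ell\in(0,1/2)$, independent of $K$, such that

$$\langle\Delta Y_l,\Delta y_i\rangle\ge c\nu_l\nu_i,\qquad\langle\Delta y_l,\Delta y_i\rangle\ge c\nu_l\nu_i\qquad\text{if }|t_l-t_i|\le\ell.\tag{18}$$

For $n<j$ with $t_j-t_n\le\ell$, it follows that

$$B_{jn}=\sum_{n\le l<i<j}\langle\Delta Y_l,\Delta y_i\rangle+\sum_{n\le i<j}\beta_i\langle\Delta Y_i,\Delta y_i\rangle\ge c\Big(\sum_{n\le i<j}\nu_i\Big)^2.$$

The formula for $B_{nj}$ is the same, with $l>i$ and with $1-\beta_i\ge\varepsilon$ in place of $\beta_i$. This proves (17) for nearby times.

For $|t_j-t_n|>\ell$, strong convexity of $\Phi$, (16) and (8) give

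$$B_{jn}\ge\tfrac12\|y_j-y_n\|^2-O(K^{-1})\ge c.$$

Since $y_n$ and $Y_n$ are bounded, (17) holds in this case too.

**Step 7: joint interpolation.** If $\max\{t_j,t_n\}\ge1$, then (8) and (18) give $\|y_j-y_n\|\ge c\min\{1,|t_j-t_n|\}$. Otherwise $k_j=k_n$ and $D_j=D_n=0$. In both cases, Taylor's formula and $\langle D,\dot\gamma\rangle=\dot k$ yield

$$\begin{aligned}|k_j-k_n|+\|D_j-D_n\|&=O(K\|y_j-y_n\|),\\k_j-k_n-\langle D_n,y_j-y_n\rangle&=O(K\|y_j-y_n\|^2).\end{aligned}\tag{19}$$

Let $\mathbb R^N$ be the span of all $y_n$ and $G_n^y$ with $n\le T$. For both signs $\varrho_n=\pm R_n$, assign to the point $(\varrho_n,y_n)$ the value $U_n+k_n\varrho_n^2/2$ and the gradient $(k_n\varrho_n,G_n^y)$. For two such points, the left side of the inequality in Lemma A.1 equals

$$B_{jn}+\tfrac{k_j}2(\varrho_j-\varrho_n)^2+(k_j-k_n)\varrho_n(\varrho_j-\varrho_n)+\tfrac{\varrho_n^2}2\big(k_j-k_n-\langle D_n,y_j-y_n\rangle\big).$$

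By (14) and (19), this is at least

$$B_{jn}+\tfrac K8(\varrho_j-\varrho_n)^2-O(K^{-1})\|y_j-y_n\|^2.$$

For large $K$, (17) absorbs the last term. Using (19) again, the result is at least $c_K$ times the sum of the squared distances between the two points and between their gradients. Here $c_K\in(0,1]$ does not depend on $\iota$, $\kappa$ or $T$.

Subtract $c_K\|\cdot\|^2/2$ from the data, apply Lemma A.1 with $M=2/c_K$, and add the quadratic back. Then average the result with its reflection in the first variable. This gives an interpolant $F$ that is $c_K$-strongly convex, $M_K$-smooth with $M_K=2/c_K+c_K$, and even in its first argument.

A convex function that is even in its first argument is nondecreasing in that argument on $[0,\infty)$. It therefore stays convex when the argument is replaced by $\|x'\|$. Apply this to $F-c_K\|\cdot\|^2/2$ and to $M_K\|\cdot\|^2/2-F$. It follows that $F(\|x'\|,y)$ is also $c_K$-strongly convex and $M_K$-smooth.

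**Step 8: conclusion.** Take $\iota^2M_K\le1$, and then $\kappa$ so large that $\iota^2c_K\ge\lambda$. The initial gap of $f$ is $O_K(\kappa^{-4})\le1$. Hence $f\in\mathcal C_1$.

By induction, the limit model for $\tilde f$ follows the trajectory of Step 3, because $\tilde f$ has the prescribed gradient at each query point. By (8) and (12), $\|G_T^y\|\ge c$. The $(x',y)$-components of $w_T$ and $x_T$ differ by $O_K(\tau)$, so $\|\nabla\tilde f(w_T)\|\ge c/2$. In the original scale,

$$f(w_T)-f^*\ge\tfrac12\|\nabla f(w_T)\|^2\ge c^2\iota^4\kappa^{-4}/8>\kappa^{-12}.$$

By Lemma A.3, the tuning is not successful. Hence $N_1(r,\kappa)>\iota^3\kappa/4$. □

## D PROOF OF THEOREM 3.3 AND COROLLARY 3.4

*Proof of Theorem 3.3.* Let $\omega=1/r\ge2$. Constants may depend on $\omega$. Suppose that a successful tuning has $T\le c_0\kappa$ if $\omega>2$, or $T\le c_0\kappa^{2/3}$ if $\omega=2$, where $c_0$ is small. Lemma A.4 gives $q<4c_0h$, $h\ge1/\kappa$ and $b\ge\kappa^{-2}$.

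**Step 1: an exact identity.** Consider the limit model for $f(x)=\frac s{2h}\|x\|^2$, first with constant stepsize $h$. Put $\Xi=(1+\omega)s^2\|x\|^2$. One step gives

$$\begin{aligned}\|w_+\|^2&=(1-2s)\|x\|^2+\Xi,\\ \langle w_+,v_+\rangle&=\theta\big((1-s)\langle x,v\rangle-s\|x\|^2+\Xi\big),\\ \|v_+\|^2&=\theta^2\big(\|v\|^2-2s\langle x,v\rangle+\Xi\big).\end{aligned}$$

Let $Q=\|w\|^2+B\langle w,v\rangle+A\|v\|^2$, where

$$A=\frac{2-q-\theta s}{2\theta^2s+(1-\theta^2)(q+\theta s)},\qquad B=1+(1-\theta^2)A.$$

On substituting $w=x-v$, the terms in $\langle x,v\rangle$ and $\|v\|^2$ cancel. This leaves $Q_+-Q=\Lambda(s)\|x\|^2$, with

$$\Lambda(s)=(1+\theta B+\theta^2A)(1+\omega)s^2-(2+\theta B)s.$$

For $q/\omega\le s\le1$, we have $A=(1/s-1/2)(1+O(q))$ and $B=1+2q/s+O(q)$. Therefore

$$\Lambda(s)=(\omega-2)s+\tfrac32(1+\omega)s^2-2q+O(qs).\tag{20}$$

**Step 2: a neutral curvature.** For small $c_0$, (20) gives $\Lambda(q/\omega)<0$. By Lemma A.4,

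$$\Lambda(h)/h\ge\omega-2+\kappa/(4T^2)-O(T/\kappa)>0.$$

Let $s_*$ be the largest zero of $\Lambda$ in $(q/\omega,h)$, and take $s=\max\{s_*,h/\kappa\}$. Then $s/h\in[\lambda,1]$ and $0\le\Lambda(s)=O(1/\kappa)$. By (20), $s_*=O(\sqrt q)$. So $s$ is small while $B=O(1)$, and hence $Q\asymp\|w\|^2+\|v\|^2/s$.

**Step 3: adaptive stepsizes.** Start from $\|w_1\|=\kappa^{-2}$. As long as $Q_j\le2Q_1$, we have $(S_n-b)/b=O(1/\kappa)$, so $1-\eta_n/h=O(1/\kappa)$. Replacing $h$ by $\eta_n$ changes $\sqrt{Q_{n+1}}$ by $O(\sqrt{Q_n}/\kappa)$. Thus $Q_{n+1}=(1+O(1/\kappa))Q_n$. For small $c_0$, induction gives $Q_1/2\le Q_n\le2Q_1$ for all $n\le T$.

Orthogonality of the noise gives $\|x_{n+1}\|\ge cs\|x_n\|$. Equation (2) gives $\|x_{n+1}\|\ge\theta\|v_n\|-O(\|x_n\|)$. Together they imply $\|x_{n+1}\|^2\ge cs^3Q_n$.

Finally, $\|w_T\|\ge\|x_{T-1}\|/2$ and $s\ge\kappa^{-2}$, while $T\ge3$ by Lemma A.4. Hence $f(w_T)\ge c\kappa^{-11}>\kappa^{-12}$. By Lemma A.3, this contradicts success. □

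*Proof of Corollary 3.4.* Lemma A.4 gives $N_i\ge\sqrt\kappa/2$. Theorems 3.2 and 3.3 give the remaining lower bounds.

For the upper bounds on $\mathcal C_i$, apply Theorem 3.1 with $\omega=1/r$, $\omega_c=i$ and $\delta=\kappa^{-12}$. For a sufficiently small $c_r>0$, the following choices satisfy its hypotheses:

- If $\omega<\omega_c$, take $h=c_r$ and $q=\sqrt{h/\kappa}$. Then $L=O(\kappa^{1/2})$.
- If $\omega=\omega_c$, take $h=c_r\kappa^{-1/3}$ and $q=\kappa^{-2/3}$. Then $L=O(\kappa^{2/3})$.
- If $\omega>\omega_c$, take $h=c_r$ and $q=1/2$. Then $L=O(\kappa)$.

In each case $T=O(L\log\kappa)$, and $b=C(1+\omega)T^3$ and $a=hb^p$ do not depend on $d$. □
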